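\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KF}{\mathcal{K}(\mathcal{F})}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\IGW}{\mathrm{IGW}}
\newcommand{\hf}{\hat f}
\newcommand{\bR}{\bar R}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof that Safe-FALCON Adapts to Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual bandit that acts on a fitted reward model can be misled when its
model class misses the truth. Krishnamurthy, Hadad and Athey (2021) showed that
their algorithm Safe-FALCON, using only offline regression, pays
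$O(\sqrt{KB}\,T)$ extra regret for an unknown average misspecification
$\sqrt B$. We give a short, self-contained proof of this theorem for the same
algorithm. The usual two-sided induction over all policies is replaced by a
recursion for one number per epoch. The analysis of false alarms is replaced by
the observation that any alarm certifies the fallback policy. The only outside
result used is the Hoeffding--Azuma inequality. The bound has explicit constants
and holds for all horizons at once.
\end{abstract}

\section{Introduction}

In a stochastic contextual bandit, a learner repeatedly sees a random context,
picks one of $K$ arms, and observes the reward of that arm alone. A practical
strategy is to fit a reward model to past data and favor the arms that it rates
highly. \texttt{FALCON+} \citep{SX} does this with one offline regression per
epoch, and it has optimal regret when the model class contains the true mean
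reward and the regression is optimal.

When the class is wrong, exploiting the fitted model more and more aggressively
can make performance worse. \citet{KHA}, hereafter KHA, therefore add a test on
the cumulative reward. If the test fails, their algorithm Safe-FALCON commits to
the earlier policy with the best lower confidence bound. Their main theorem
bounds its regret over $T$ rounds by the \texttt{FALCON+} bound plus
$O(\sqrt{KB}\,T)$, although the algorithm does not know $B$.

The original proof has twelve lemmas and five high-probability events, followed
by a case analysis on the horizon. It represents each randomized policy as a
product measure on the space of all deterministic policies. Its central step, a
two-sided comparison of the true and estimated regret of every policy, is
deferred to an induction in \citet{SX}.

Our proof has four short lemmas and defers nothing. Three changes account for
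the saving.
\begin{enumerate}
\item We summarize a fitted model by one number: how far its error exceeds a
third of the true reward gap, on the worst arm and on average over contexts.
This number controls both the current regret and the corresponding number for
the next model (Lemma~\ref{lem:step}).
\item We never show that the test stays silent in the early epochs. If it fails
there, the failed inequality itself says that the fallback is good
(Lemma~\ref{lem:l}).
\item We bridge the rounds between tests using expected regret, which is
nonnegative and constant within an epoch. This step needs no concentration and
no cases on the horizon.
\end{enumerate}

\subsection{Related work}

The algorithm and the theorem are due to KHA. We also keep three ideas from their
proof: split time where the estimation rate crosses $B$, read a passed test as a
regret bound, and use the geometric spacing of the tests. \citet{CKA} reuse the
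test and its guarantee with a treatment-effect oracle. \citet{FGMZ} obtain a
similar overhead with an online regression oracle and a master algorithm.

Inverse gap weighting goes back to \citet{AL}. The two properties of it that we
use, \eqref{eq:igw} below, are those used by \citet{FR} and \citet{SX}. The
weighted AM--GM step in Lemma~\ref{lem:step} is borrowed from \citet{FR}. The
principle that an estimate need only be accurate relative to the regret of what
it estimates underlies the inductions of \citet{Monster} and \citet{SX}.

The closest later analysis that we know of is by \citet{QZ}, who generalize
\texttt{FALCON} and its linear version \citep{XZ} and also treat misspecified
models. They argue one context at a time, as we do. Their central lemma still
bounds true and estimated regret by each other for every benchmark action
distribution, and their results concern their own algorithm rather than
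Safe-FALCON. Our contribution is the reduction to a scalar recursion, together
with the shorter treatment of the test.

\section{Theory}

\paragraph{Basic notation}
There are $K\ge2$ arms. The pairs $(x_t,r_t)$, with $r_t\in[0,1]^K$, are drawn
independently from a distribution $D$. The learner sees $x_t$, plays $a_t$, and
observes $r_t(a_t)$. A \emph{model} is a $[0,1]$-valued function $f(x,a)$. The
true model is $f^*(x,a)=\E[r_t(a)\mid x_t=x]$, and $\pi^*(x)$ maximizes
$f^*(x,\cdot)$. Ties always go to the arm with the lowest index. The regret is
\[
R_T=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).
\]
A \emph{kernel} $p$ assigns a distribution $p(\cdot|x)$ over arms to each
context, and $D(p)$ is the law of $(x,a,r(a))$ when $a\sim p(\cdot|x)$. Put
$V^*=\E f^*(x,\pi^*(x))$ and
\[
V(p)=\E_{D(p)}f^*(x,a),\qquad \Reg(p)=V^*-V(p),\qquad
\Err_p(f)=\E_{D(p)}\big(f(x,a)-f^*(x,a)\big)^2 .
\]

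The algorithm has two inputs, an integer $\tau_1\ge2$ and $\delta\in(0,1)$. As in
KHA, $\delta'=\delta/13$, $\tau_0=0$ and $\tau_m=2^{m-1}\tau_1$. Epoch $m$
consists of the $n_m=\tau_m-\tau_{m-1}$ rounds in $(\tau_{m-1},\tau_m]$, and
$m(t)$ is the epoch of round $t$.

\paragraph{Misspecification}
Fix a class $\F$ of models. Let $\KF$ be the set of kernels that depend on $x$
only through the vector $f(x,\cdot)$, for some $f\in\F$. The squared average
misspecification is $\max_{p\in\KF}\min_{f\in\F}\Err_p(f)$. This is the intended
value of $B$, but any $B$ satisfying Assumption~\ref{ass} will do.

\subsection{Regression oracle}

The oracle maps a sample to a model in $\F$. It comes with a known rate
$\xi(n,\zeta)$ for sample size $n$ and failure probability $\zeta$. Write
\[
\xi_m=\xi(n_{m-1},\delta'/m^2),\qquad \eps_m=\sqrt{K\xi_m}\qquad(m\ge2),
\]
and $\xi_1=\eps_1=\infty$. KHA require the rate to be no faster than that of
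estimating a mean, and to decrease with the sample size. We use these
requirements only in the following form:
\begin{gather}
\xi(n,\zeta)\ge \ln(1/\zeta)/n\quad\text{for all $n$ and $\zeta\in(0,1)$};
\label{eq:floor}\\
\text{for each $m\ge2$ there is $\zeta\in(0,\delta'/m^2]$ with }
\xi(n_m,\zeta)\le\xi_m. \label{eq:mono}
\end{gather}
Condition \eqref{eq:mono} holds if $\xi$ is non-increasing in $n$: take
$\zeta=\delta'/m^2$. It also holds if $\xi_m$ is non-increasing in $m$, which is
the form that KHA's proof uses: take $\zeta=\delta'/(m+1)^2$.
Appendix~\ref{app:conv} relates it to their displayed condition.

\subsection{Algorithm}\label{sec:alg}

Let $g_f(x,a)=\max_{a'}f(x,a')-f(x,a)$ be the gap of arm $a$ under $f$. The
inverse gap weighting kernel $\IGW(f,\gamma)$ gives probability
$1/(K+\gamma g_f(x,a))$ to each arm except the maximizer of $f(x,\cdot)$, which
receives the rest.

\paragraph{Before an alarm}
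In epoch $m$, Safe-FALCON plays
\[
p_m=\IGW(\hf_m,\gamma_m),\qquad \gamma_m=\sqrt{K/(8\xi_m)} .
\]
Here $\hf_1\equiv0$, and $\hf_{m+1}$ is the oracle's output on the data of epoch
$m$. The kernel $p_1$ is uniform whatever $\gamma_1$ is, so our convention
$\gamma_1=0$ changes nothing. At the end of epoch $m$ the algorithm records
\[
l'_m=\frac1{n_m}\sum_{t=\tau_{m-1}+1}^{\tau_m}r_t(a_t)
-\sqrt{\frac{\ln(m^2/\delta')}{2n_m}},\qquad l_m=\max_{j\le m}l'_j .
\]

\paragraph{The test}
In each epoch $m\ge2$, the test is run after round $t$ if $t=\tau_m$ or
$t-\tau_{m-1}\in\{1,2,4,\dots\}$. It passes if
\begin{equation}\label{eq:test}
\sum_{i=1}^t r_i(a_i)\ \ge\ t\,l_{m(t)-1}-A_t-\beta_t,
\end{equation}
where
\[
A_t=\tau_1+20.3\sum_{i=\tau_1+1}^t\eps_{m(i)},\qquad
\beta_t=\sqrt{2t\ln\frac{\lceil m(t)+\log_2\tau_1\rceil^3}{\delta'}} .
\]
Let $\sigma$ be the round of the first failure, the \emph{alarm}, with
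$\sigma=\infty$ if there is none. After round $\sigma$ the algorithm stops
testing and plays $p_{\hat m}$ forever, where $\hat m<m(\sigma)$ satisfies
$l'_{\hat m}=l_{m(\sigma)-1}$.

\subsection{Understanding the proof}

A fitted model cannot be accurate on arms that are rarely played, and it need not
be. An error of a third of an arm's true gap $\Delta=g_{f^*}$ only changes that
gap by a constant factor. So we count only the error beyond this allowance:
\begin{equation}\label{eq:phi}
\phi_f(x)=\max_a\Big\{|f(x,a)-f^*(x,a)|-\tfrac13\Delta(x,a)\Big\},\qquad
\Phi(f)=\E\,\phi_f(x).
\end{equation}
If $\Phi(f)\le K/\gamma$, then $\IGW(f,\gamma)$ has regret $O(K/\gamma)$. It also
explores enough that any model with squared error $e\le K/(4\gamma^2)$ under it
has $\Phi\le2\sqrt{Ke}$. These two facts carry us up to and including the first
epoch $k$ with $\xi_k<B$. In every such epoch the regret per round is
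$O(\eps_m+\sqrt{KB})$.

After epoch $k$, the benchmark $l_{m(t)-1}$ in \eqref{eq:test} is within
$O(\sqrt{KB})$ of $V^*$. Passing the test then bounds past regret, and failing it
leads to a good fallback. Through epoch $k$, the rewards are so high that the
test can fail only if the benchmark is already that close to $V^*$.

\subsection{Main result}

\begin{assumption}\label{ass}
There are a constant $B\ge0$, possibly unknown, and a known rate $\xi$ satisfying
\eqref{eq:floor} and \eqref{eq:mono} with the following property. For all
$p\in\KF$, $n\ge1$ and $\zeta\in(0,1)$, the oracle's output $\hf$ on $n$
independent samples from $D(p)$ satisfies $\Err_p(\hf)\le B+\xi(n,\zeta)$ with
probability at least $1-\zeta$.
\end{assumption}

\begin{theorem}[Theorem 1 of KHA, with explicit constants]\label{thm}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, Safe-FALCON
satisfies, for all $T$ simultaneously,
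\[
R_T\le 15\tau_1+36\sqrt{KB}\;T+65\sqrt K\sum_{t=\tau_1+1}^T
\sqrt{\xi\Big(\tau_{m(t)-1}-\tau_{m(t)-2},\frac{\delta'}{m(t)^2}\Big)} .
\]
\end{theorem}

KHA's statement absorbs the additive $\tau_1$ and the factor $13$ between
$\delta$ and $\delta'$ into its $O(\cdot)$ notation. Both appear in their proof,
and we display them. The first is unavoidable, since epoch~1 plays uniformly. The
second costs at most a factor $\sqrt3$ for the rates proportional to
$\ln(1/\zeta)$ that they consider.

\section{Discussion}

The proof also asks less of the rate than the original does. KHA use that
$\gamma_m$ increases. Because $n_1=n_2$, this already fails between epochs $2$
and $3$ for $\xi(n,\zeta)=\ln(1/\zeta)/n$. Their Lemma~10 also bounds $K/\gamma$
in the crossing epoch by the rate at the next sample size, which requires
consecutive rates to be comparable. Neither issue arises here, because
Lemma~\ref{lem:step} compares $\gamma_m$ with the next model's error and not with
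$\gamma_{m+1}$.

\appendix

\section{Outline}

Appendix~\ref{app:proof} proves Theorem~\ref{thm}. All the probability is in
Lemma~\ref{lem:events}, and the rest is deterministic. Appendix~\ref{app:conv},
which the proof does not use, covers the places where KHA's displayed definitions
differ from those used in their proof.

\subsection{Preliminaries}

We use the maximal Hoeffding--Azuma inequality \citep{Hoeffding,McD}. If
$Y_1,\dots,Y_n\in[0,1]$ are adapted to a filtration $(\mathcal H_i)$, then with
probability at least $1-2\zeta$,
\begin{equation}\label{eq:azuma}
\max_{t\le n}\Big|\sum_{i=1}^t\big(Y_i-\E[Y_i\mid\mathcal H_{i-1}]\big)\Big|
\le\sqrt{\tfrac n2\ln(1/\zeta)} .
\end{equation}

To define $\hf_m$, $p_m$ and $l'_m$ for every $m$, take them from the run that
uses the same randomness but ignores the test. That run agrees with Safe-FALCON
through round $\sigma$. Given the past, its epoch $m$ is an i.i.d.\ sample from
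$D(p_m)$, and $p_m\in\KF$.

Let $q_t$ be the kernel that Safe-FALCON actually uses in round $t$, and put
\[
\bR_t=\sum_{i=1}^t\Reg(q_i),\qquad b=\sqrt{KB},\qquad
k=\min\{m\ge2:\xi_m<B\},
\]
with $k=\tau_k=\infty$ if there is no such $m$. From \eqref{eq:floor}, $K\ge2$
and $n_{m-1}\le n_m$, we have
\begin{equation}\label{eq:eps}
\eps_m^2\ge 2\ln(m^2/\delta')/n_m .
\end{equation}

\section{Proof of the upper bound}\label{app:proof}

\subsection{High probability events}

\begin{lemma}\label{lem:events}
With probability at least $1-\delta$, for all $m\ge1$ and $t>\tau_1$,
\begin{gather}
\Err_{p_m}(\hf_{m+1})\le e_{m+1}:=B+\min\{\xi_m,\xi_{m+1}\},\label{eq:W1}\\
V(p_m)-\eps_m\le l'_m\le V(p_m),\label{eq:W2}\\
\Big|\sum_{i=1}^t r_i(a_i)-(tV^*-\bR_t)\Big|\le\beta_t,\qquad
\Big|\sum_{i=1}^t r_i(\pi^*(x_i))-tV^*\Big|\le\beta_t .\label{eq:W3}
\end{gather}
\end{lemma}

\begin{proof}
Fix $m$ and let $\zeta=\delta'/m^2$. By Assumption~\ref{ass}, the error bound
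$B+\xi_{m+1}$ fails with probability at most $\zeta$. By \eqref{eq:mono}, so does
the bound $B+\xi_m$, which is vacuous for $m=1$. Both bounds are deterministic
numbers, and \eqref{eq:W1} is the smaller one.

Applying \eqref{eq:azuma} to the rewards of epoch $m$ in the run without the
test, and then \eqref{eq:eps}, gives \eqref{eq:W2}. For $m\ge2$, applying
\eqref{eq:azuma} with $n=\tau_m$ to $r_i(a_i)$ and to $r_i(\pi^*(x_i))$ gives
\eqref{eq:W3} throughout epoch $m$, since $\tau_m<2t$ there. The total failure
probability is at most $(1+2+4)\,\delta'\sum_m m^{-2}<\delta$.
\end{proof}

From now on we assume \eqref{eq:W1}--\eqref{eq:W3}.

\subsection{A scalar recursion for \texttt{FALCON+}}

The next lemma replaces the induction over policies. Recall $\Phi$ from
\eqref{eq:phi}.

\begin{lemma}\label{lem:step}
Let $f,f'$ be models, $\gamma\ge0$, $e>0$, and $p=\IGW(f,\gamma)$.
\begin{enumerate}
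\item[(a)] If $\gamma>0$, then $\Reg(p)\le 3K/(2\gamma)+3\Phi(f)$.
\item[(b)] If $\gamma\Phi(f)\le K$, $\Err_p(f')\le e$ and $4\gamma^2e\le K$, then
$\Phi(f')\le2\sqrt{Ke}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a context and drop it from the notation. The maximizer of $f$ has gap $0$ and
probability at least $1/K$, so
\begin{equation}\label{eq:igw}
\gamma\sum_a p(a)g_f(a)\le K,\qquad
\frac1{p(a)}\le K+\gamma g_f(a)\quad\text{for every }a.
\end{equation}
By the definition of $\phi_f$,
\[
\tfrac23\Delta(a)-\phi_f\ \le\ \max f^*-f(a)\ \le\ \tfrac43\Delta(a)+\phi_f .
\]
Minimizing over $a$ gives $|\max f^*-\max f|\le\phi_f$, and hence
\begin{equation}\label{eq:gaps}
\tfrac23\Delta(a)-2\phi_f\ \le\ g_f(a)\ \le\ \tfrac43\Delta(a)+2\phi_f .
\end{equation}
Averaging the left inequality over $a\sim p$ and over contexts, and using
\eqref{eq:igw}, proves (a).

For (b), let $\lambda=\sqrt{K/(4e)}$, so that $\lambda\ge\gamma$, and let
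$d=f'-f^*$. By AM--GM, \eqref{eq:igw} and the right inequality in
\eqref{eq:gaps},
\[
|d(a)|\le\lambda p(a)d(a)^2+\frac1{4\lambda p(a)}
\le\lambda\sum_{a'}p(a')d(a')^2+\frac{K+2\gamma\phi_f}{4\lambda}
+\frac{\Delta(a)}3 .
\]
Subtract $\Delta(a)/3$, maximize over $a$, and average over contexts. This gives
$\Phi(f')\le\lambda e+3K/(4\lambda)=2\sqrt{Ke}$.
\end{proof}

\begin{lemma}\label{lem:early}
For every epoch $m$ with $2\le m\le k$, we have $\Reg(p_m)\le11\eps_m+6b$.
Consequently,
\begin{equation}\label{eq:early}
\bR_t\le A_t+6bt\qquad\text{for }\tau_1\le t\le\min\{\sigma,\tau_k\}.
\end{equation}
\end{lemma}

\begin{proof}
We claim that $\Phi(\hf_m)\le2\sqrt{Ke_m}$ for $2\le m\le k$. For $m=2$ this
follows from \eqref{eq:W1} and Lemma~\ref{lem:step}(b) with $\gamma_1=0$.
Suppose it holds for some $m<k$. Then $B\le\xi_m$, so both $e_m$ and $e_{m+1}$
are at most $2\xi_m=K/(4\gamma_m^2)$. The first bound gives
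$\gamma_m\Phi(\hf_m)\le K$, and the second gives $4\gamma_m^2e_{m+1}\le K$. Now
\eqref{eq:W1} and Lemma~\ref{lem:step}(b) give the claim for $m+1$.

By Lemma~\ref{lem:step}(a),
$\Reg(p_m)\le3\sqrt2\,\eps_m+6\sqrt{K(B+\xi_m)}\le11\eps_m+6b$. Summing over
rounds, with regret at most $1$ in each round of epoch~1, gives
\eqref{eq:early}.
\end{proof}

\subsection{Bounding $l_m$}

The benchmark is nearly optimal after epoch $k$, and also at any alarm.

\begin{lemma}\label{lem:l}
Suppose the test is run at round $t$. If $t>\tau_k$ or $t=\sigma$, then
$l_{m(t)-1}\ge V^*-18b$.
\end{lemma}

\begin{proof}
If $t>\tau_k$, then \eqref{eq:W2}, Lemma~\ref{lem:early} and $\eps_k<b$ give
\[
l_{m(t)-1}\ge l'_k\ge V^*-12\eps_k-6b\ge V^*-18b .
\]
If $t=\sigma\le\tau_k$, then the failed test, \eqref{eq:W3} and \eqref{eq:early}
give
\[
t\,l_{m(t)-1}>\sum_{i=1}^t r_i(a_i)+A_t+\beta_t\ge tV^*-\bR_t+A_t
\ge t(V^*-6b).\qedhere
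\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Since $R_T\le T$, we may assume $T>\tau_2$. Let $u=\min\{\sigma,T\}$. Let $s$ be
the last test round strictly before $u$, or $s=\tau_1$ if there is none.

\emph{Rounds up to $s$.} We have $\bR_s\le18bs+A_s+2\beta_s$. For $s\le\tau_k$
this follows from \eqref{eq:early}. Otherwise, \eqref{eq:W3}, the passed test at
$s$ and Lemma~\ref{lem:l} give
\[
sV^*-\bR_s+\beta_s\ge\sum_{i=1}^s r_i(a_i)\ge s(V^*-18b)-A_s-\beta_s .
\]

\emph{Rounds from $s$ to $u$.} We have $\bR_u\le2\bR_s+1$. Indeed, if $s$ ends an
epoch, then $u=s+1$. Otherwise $s$ and $u$ lie in the same epoch $m$, and the
spacing of the tests gives $u-s\le s-\tau_{m-1}$. Every round in
$(\tau_{m-1},u]$ contributes the same amount $\Reg(p_m)$, and earlier
contributions are nonnegative, so $\bR_u-\bR_s\le\bR_s$.

\emph{Rounds after $u$.} These rounds, if there are any, use $p_{\hat m}$. By
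\eqref{eq:W2} and Lemma~\ref{lem:l},
$V(p_{\hat m})\ge l_{m(\sigma)-1}\ge V^*-18b$, so each contributes at most $18b$.

Add the three parts. Since $A_t$ and $\beta_t$ are non-decreasing, and
$R_T\le\bR_T+2\beta_T$ by \eqref{eq:W3},
\begin{equation}\label{eq:final}
R_T\le36bT+2A_T+6\beta_T+1 .
\end{equation}

It remains to absorb $\beta_T$. Put $S=\sum_{t=\tau_1+1}^T\eps_{m(t)}$,
$m=m(T)\ge3$, $h=\lceil m+\log_2\tau_1\rceil$ and
$\Lambda=\ln((m-1)^2/\delta')$. By \eqref{eq:eps} and $n_{m-1}\ge T/4$, we have
$S^2\ge(n_{m-1}\eps_{m-1})^2\ge T\Lambda/2$. Hence
\[
\beta_T^2=2T\ln(1/\delta')+6T\ln h\le4S^2+6T\ln h .
\]
If $\tau_1\le4^m$, then $\ln h\le\ln(3m)\le\Lambda$, and the last term is at most
$12S^2$. Otherwise $T\le\tau_1^{3/2}/2$ and $\ln h\le\ln\tau_1\le\sqrt{\tau_1}$,
and it is at most $3\tau_1^2$. So $\beta_T\le4S+2\tau_1$. Substituting this and
$A_T=\tau_1+20.3S$ into \eqref{eq:final} gives $R_T\le15\tau_1+36bT+65S$. \qed

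\section{Details on conventions}\label{app:conv}

\paragraph{Monotonicity of the rate}
KHA ask that $\xi$ decrease in $n$, and they display this as the condition that
$\xi(n,\eta/\ln n)$ is non-increasing in $n$ for each $\eta\in(0,1)$. The
displayed condition alone implies \eqref{eq:mono} whenever $\tau_1\le e^{117}$.
For $m=2$, take $\zeta=\delta'/4$ and use $n_2=n_1$. For $m\ge3$, take
$\eta=\delta'\ln(n_{m-1})/m^2$ and $\zeta=\eta/\ln n_m$. The bound on $\tau_1$
serves only to ensure $\eta<1$, through $\ln n_{m-1}\le117+(m-3)\le13m^2$. No
bound on $\tau_1$ is needed if the condition is imposed wherever
$\eta/\ln n\in(0,1)$, or under either form of monotonicity given after
\eqref{eq:mono}.

\paragraph{The lower confidence bounds}
KHA's pseudocode writes $\delta$ in $l'_m$, while their text and proof use
$\delta'$. We follow the text and proof. The pseudocode also includes $l_0=0$ in
the maximum defining $l_m$. This has no effect, because a test with a nonpositive
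benchmark cannot fail.

\paragraph{The first index in the threshold}
KHA display the sum in $A_t$ as starting at $\tau_2$, but their proof that the
test is valid (their Lemma~9) starts it at $\tau_1+1$. Section~\ref{sec:alg}
follows that proof. Theorem~\ref{thm} also holds for the displayed version
$A'_t=\tau_1+20.3\sum_{i=\tau_2}^t\eps_{m(i)}$, provided that
$\xi(\tau_1,\delta'/4)\le\xi(\tau_1,\delta'/9)$. This proviso says
$\eps_2\le\eps_3$, and it is automatic when $\xi$ is non-increasing in $\zeta$.

Since $A'_t\le A_t$, only the second case of Lemma~\ref{lem:l} needs rechecking.
Suppose that $\sigma\le\tau_k$ and $l:=l_{m(\sigma)-1}\le V^*-6b$. The failed
test and \eqref{eq:W3} give
\[
\sum_{i=1}^{\sigma}\big(l-V(q_i)\big)>A'_\sigma .
\]
Each summand is at most $1$, and for $i>\tau_1$ it is at most $11\eps_{m(i)}$ by
Lemma~\ref{lem:early}. If $m(\sigma)\le3$, then \eqref{eq:W2} gives
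$l\le V(p_j)$ for some $j\in\{1,2\}$, so the first two epochs contribute at most
$\tau_1$. If $m(\sigma)\ge4$, they contribute at most
$\tau_1+11n_2\eps_2\le\tau_1+5.5\,n_3\eps_3$. In both cases the sum is at most
$\tau_1+16.5\sum_{i=\tau_2+1}^{\sigma}\eps_{m(i)}\le A'_\sigma$, a contradiction.

\end{document}
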